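\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\def\NN{\mathbb{N}}
\def\RN{\mathbb{R}}
\def\C{\mathcal{C}}
\def\R{\mathcal{R}}
\def\Q{\mathcal{Q}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\begin{document}

\title[Gauss--Seidel Limits on Turing Machines]{Gauss--Seidel Optimization of Jointly Convex Functions on Turing Machines: Prescribed Limits and the Failure of Stopping Rules}
\author{Claude}
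\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C25; Secondary 03D78, 68Q17}

\begin{abstract}
This paper determines how badly effective convergence can fail for the exact cyclic Gauss--Seidel method.
Boche, Pohl, and Poor found obstructions for separately convex functions whose coordinate updates are discontinuous.
We show that the method fails even for smooth, jointly convex functions whose updates are unique and computable in polynomial time.
For every dimension $m\geq 3$ and every limit computable $\xi\in[-1,1]$, we construct such a function whose minimizers form the diagonal of the cube $[-1,1]^m$.
From every initial vector, either the first update is already optimal, or the iterates converge to $(\xi,\dots,\xi)$ and every modulus of this convergence computes the halting problem.
This characterizes the numbers that occur as limits.
For a second jointly convex function, the iteration cannot even be stopped near the set of minimizers.
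Dimension three is the smallest possible.
Among functions with Lipschitz gradient, the failure occurs under a cubic error bound, whereas any error bound of order less than three makes the convergence effective.
\end{abstract}

\keywords{Convex optimization, computability, error bound, Gauss--Seidel method, stopping rule, Turing machine}

\maketitle

% =====================================================================
\section{Introduction}
\label{sec:Intro}

An iterative method yields a solution of guaranteed accuracy only if one knows when to stop it.
A convergence proof need not provide this information.
Specker \cite{Specker} showed that even a bounded, monotone, computable sequence of rational numbers can have a limit that no Turing machine approximates with a controlled error.

We study this issue for the problem
\begin{equation}
\label{equ:Problem}
	\min_{\bx\in\R} f(\bx),
	\qquad \R=[a_1,b_1]\times\dots\times[a_m,b_m],
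\end{equation}
and for the Gauss--Seidel method, which computes
\begin{equation}
\label{equ:GS}
	x_i^{(k+1)}=\arg\min_{t\in[a_i,b_i]}
	f\big(x_1^{(k+1)},\dots,x_{i-1}^{(k+1)},t,x_{i+1}^{(k)},\dots,x_m^{(k)}\big)
\end{equation}
for $i=1,\dots,m$ in each sweep $k=0,1,2,\dots$.

Boche, Pohl, and Poor \cite{BPP,BPP_ISIT} asked whether this method can always be run and stopped effectively.
They constructed two computable functions on $\RN^2$ that are convex in each variable and have computable minimizers.
For the first one, no selection of the $\arg\min$ in the first coordinate is computable \cite[Theorem~4.1]{BPP}.
For the second one, which is of class $\C^1$, the one-sided limits of this $\arg\min$ as $x_2\to0$ are non-computable numbers \cite[Theorem~5.1]{BPP}.
Neither function is jointly convex, and both examples involve a jump of the $\arg\min$ at $x_2=0$, where it is not unique.
Moreover, in both examples $x_2=0$ after one sweep.
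Hence, for any fixed selection, the iterates are constant from the second sweep on, and their limit is a matter of tie-breaking.
It may, for instance, be the origin.

So these examples leave open what happens if $f$ is jointly convex and every step is uniquely determined and computable.
Call an initial vector \emph{trivial} if the very first coordinate update produces a global minimizer.
We prove the following.
\begin{itemize}
\item
Let $m\geq3$, and let $\xi\in[-1,1]$ be the limit of any computable sequence of rational numbers.
There is a jointly convex $\C^\infty$ function for which \eqref{equ:GS} converges to $(\xi,\dots,\xi)$ from \emph{every} nontrivial initial vector, and never effectively.
The function and its coordinate updates are computable in polynomial time, and its set of minimizers is simply the diagonal of $[-1,1]^m$ (Theorem~\ref{thm:Main}).
\item
For another computable, jointly convex $\C^\infty$ function, no algorithm can stop the iteration within a prescribed distance of the \emph{set} of minimizers, whichever computable nontrivial initial vector is used (Theorem~\ref{thm:Set} and Corollary~\ref{cor:Set}).
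\item
The first phenomenon is impossible for $m=2$ (Proposition~\ref{prop:Plane}).
For functions with Lipschitz gradient, it can occur under an error bound of order $3$, but under no error bound of smaller order (Theorem~\ref{thm:Growth}).
\end{itemize}

Several earlier results are related.
Non-computability of optimizers as functions of the problem data is studied in \cite{BSP,LBK}.
Neumann \cite{Neumann} proved that the usual fixed point iterations for computable nonexpansive maps need not have computable rates, already on an interval.
For Fej\'er monotone iterations, Kohlenbach, L\'opez-Acedo, and Nicolae \cite[Theorem~4.1]{KLN} showed that an explicit error bound, together with a rate for the residuals, removes this obstruction.
Theorem~\ref{thm:Main} needs a different mechanism, because it provides a known solution set and an explicit error bound.
On the optimization side, Powell \cite{Powell} showed that \eqref{equ:GS} can cycle for nonconvex functions.
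Bolte and Pauwels \cite[Section~5.2]{BoltePauwels} constructed, for each finite $K$, a convex $\C^K$ function on $\RN^2$ and an initial vector for which the iterates do not converge.
We take from them the idea of steering an algorithm by prescribing the shape of the sublevel sets at infinitely many scales.
Our construction does not use their interpolation theorem, and it controls all initial vectors at once.

Section~\ref{sec:Notation} fixes the notions of computability, and Section~\ref{sec:Method} collects basic facts on the iteration.
Sections~\ref{sec:Limits} and~\ref{sec:Set} contain the two constructions.
Section~\ref{sec:Sharp} gives the matching positive results.
Extensions and a summary follow in Sections~\ref{sec:Extensions} and~\ref{sec:Summary}, and the appendix treats a smoothing function.

% =====================================================================
\section{Notation and preliminaries}
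\label{sec:Notation}

Let $\NN=\{0,1,2,\dots\}$, and let $\|\cdot\|$ be the Euclidean norm.
We put
\[
	\Q=[-1,1]^m,\qquad \U=(-2,2)^m,\qquad \one=(1,\dots,1),\qquad \Delta=\{t\one:t\in\RN\}.
\]
Coordinate indices are read modulo $m$.
A \emph{coordinate segment} of a rectangle $\R$ is a nonempty intersection of $\R$ with a line parallel to a coordinate axis.
The set of solutions of \eqref{equ:Problem} is denoted by $\M_\R(f)$, or by $\M$ for short.
The letter $C$ denotes positive constants that may change from line to line.

\subsection{Computability analysis}

We use the standard notions from \cite{Ko,PourElRichards,Weihrauch}.
A real number is \emph{computable} if a Turing machine produces, on input $p\in\NN$, a rational approximation with error at most $2^{-p}$.
Vectors and rectangles are computable if their coordinates and corners are.
A function $f$ on a computable rectangle is \emph{computable} if a machine with oracle access to approximations of $\bx$ approximates $f(\bx)$ in the same sense.
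It is \emph{computable in polynomial time} if the running time is bounded by a polynomial in $p$, uniformly in $\bx$.
The minimum value of a computable function on a computable rectangle is computable, uniformly in the rectangle.

\begin{definition}[Limit computable number]
A real number is \emph{limit computable} if it is the limit of a computable sequence of rational numbers.
It is \emph{upper} (\emph{lower}) \emph{semicomputable} if this sequence can be chosen nonincreasing (nondecreasing).
\end{definition}

A number is computable if and only if it is both upper and lower semicomputable.
There are semicomputable numbers that are not computable \cite{Specker}, and limit computable numbers that are neither upper nor lower semicomputable \cite{ZhengWeihrauch}.

\begin{definition}[Effective convergence and stopping rule]
A \emph{modulus of convergence} for $\bx^{(k)}\to\widehat\bx$ is a function $K:\NN\to\NN$ such that $\|\bx^{(k)}-\widehat\bx\|\leq2^{-p}$ whenever $k\geq K(p)$.
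The convergence is \emph{effective} if it has a computable modulus.
A \emph{stopping rule for a set} $S$ is a computable function $K:\NN\to\NN$ such that $\dist(\bx^{(K(p))},S)\leq2^{-p}$ for all $p$.
\end{definition}

Moduli and stopping rules may be tailored to one particular sequence.
Our negative results therefore also exclude algorithms that are designed for a single objective and a single initial vector.

% =====================================================================
\section{Iterative optimization of jointly convex functions}
\label{sec:Method}

We work in a class of functions for which \eqref{equ:GS} involves no tie-breaking.

\begin{definition}[Admissible function]
A function is \emph{admissible} on $\R$ if it is convex and continuously differentiable on an open convex neighborhood of $\R$, and if it has exactly one minimizer on every coordinate segment of $\R$.
\end{definition}

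For admissible $f$, the right-hand side of \eqref{equ:GS} is a function $G_i$ of the $m-1$ fixed coordinates.
Following \cite{BPP}, we call $G_i$ the $i$th \emph{assignment function}.

It is convenient to count single updates.
Put $\by^0=\bx^{(0)}$, and let $\by^j$ arise from $\by^{j-1}$ by minimization over the coordinate $i\equiv j\pmod m$.
Thus $\bx^{(k)}=\by^{mk}$.
We denote the value assigned in update $j$ by $u_j$, and we put $u_{i-m}=x^{(0)}_i$ for $1\leq i\leq m$.
Then
\begin{equation}
\label{equ:Scalar}
	y^j_i=u_j\quad\text{and}\quad y^j_{i+1}=u_{j-m+1}\qquad\text{for } i\equiv j \pmod m .
\end{equation}
The initial vector is trivial if and only if $\by^1\in\M$.

The first two parts of the next lemma are standard; see \cite{Weihrauch} and \cite[Proposition~2.7.1]{Bertsekas}.

\begin{lemma}
\label{lem:Basic}
Let $f$ be admissible on $\R$.
\begin{enumerate}
\item The assignment functions are continuous. They are computable if $f$ and $\R$ are.
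\item For every initial vector, $\dist(\by^j,\M)\to0$.
\item There is a constant $C$ such that $\|\by-\bz\|\leq C\big(\dist(\by,\M)+\dist(\bz,\M)\big)$ whenever $\by$ and $\bz$ lie on a common coordinate segment.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Continuity follows from uniqueness and compactness.
Let $\psi$ be the restriction of $f$ to a coordinate segment, and let $s<t$ be rational.
If $\psi(s)>\psi(t)$, the minimizer lies to the right of $s$.
If $\psi(s)<\psi(t)$, it lies to the left of $t$.
True strict inequalities can be verified in finite time, and $\psi$ is strictly monotone on each side of its minimizer.
So a search over all pairs encloses the minimizer in arbitrarily short intervals.

2) The values $f(\by^j)$ decrease to a limit $f_\infty$.
Let $\bx$ be a cluster point of $\{\bx^{(k)}\}$.
By continuity, a sweep from $\bx$ begins and ends with the value $f_\infty$.
By uniqueness, none of its updates moves $\bx$.
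Hence $\partial_if(\bx)(z_i-x_i)\geq0$ for all $i$ and all $\bz\in\R$.
Summation over $i$ and convexity give $\bx\in\M$.
Thus $f_\infty=\min_\R f$, and compactness yields the claim.

3) Let $E$ be the linear space parallel to the affine hull of $\M$.
It contains no coordinate vector, since otherwise the coordinate segment through a relative interior point of $\M$ would contain several minimizers.
Let $\Pi$ be the orthogonal projection onto $E^\perp$.
Then $\|\by-\bz\|\leq C\|\Pi\by-\Pi\bz\|$ on coordinate segments.
The claim follows because $\Pi$ is nonexpansive and constant on $\M$.
\end{proof}

For computable admissible functions, each step can therefore be executed on a Turing machine, and the iterates approach the solution set.
In this setting, \cite[Question~1]{BPP} leads to the following two questions.

\begin{question}
\label{q:Limit}
If the iterates converge, is the convergence effective, at least for a well-chosen nontrivial initial vector?
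Which numbers occur as coordinates of the limit?
\end{question}

\begin{question}
\label{q:Set}
Can the iteration at least be stopped within a prescribed distance of some minimizer?
\end{question}

% =====================================================================
\section{Algorithmic computability of the limit}
\label{sec:Limits}

\subsection{Functions with a prescribed limit}

Our main result shows that any limit computable point of the diagonal can attract the iteration from all nontrivial initial vectors.

\begin{theorem}
\label{thm:Main}
Let $m\geq3$, and let $\xi\in[-1,1]$ be limit computable.
There are functions $F_\infty,F_3:\U\to\RN$ with the following properties.
\begin{enumerate}
\item Both are jointly convex and strictly convex in each variable. Their minimum on $\Q$ is $0$, and their set of minimizers is $\M=\Q\cap\Delta$.
\item $F_\infty\in\C^\infty(\U)$. The function $F_3$ has a Lipschitz gradient on $\U$, and there is a $\gamma>0$ such that $F_3(\bx)\geq\gamma\dist(\bx,\M)^3$ on $\Q$.
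\item Both have the same assignment functions on $\Q$. These assignment functions, as well as $F_\infty$ and $F_3$ on $\Q$, are computable in polynomial time.
\item An initial vector $\bx^{(0)}\in\Q$ is trivial if and only if $x^{(0)}_2=\dots=x^{(0)}_m$. For every other initial vector, no iterate is a minimizer and
\[
	\lim_{k\to\infty}\bx^{(k)}=\xi\one .
\]
\item For every nontrivial initial vector, the halting problem is decidable relative to any modulus of this convergence. In particular, the convergence is not effective.
\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional set in Property~4 has measure zero and cannot be reduced.
If $x^{(0)}_2=\dots=x^{(0)}_m$, then the first coordinate segment meets $\M$.
So this vector is trivial for every function with the same minimizers.
\end{remark}

\begin{remark}
Properties~4 and~5 also hold for non-computable initial vectors.
Property~5 holds even for $\xi=0$, so the lack of a computable modulus does not depend on the limit being non-computable.
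\end{remark}

The following consequence completes the answer to Question~\ref{q:Limit}.

\begin{corollary}
\label{cor:Main}
Let $m\geq3$.
A number $\xi\in[-1,1]$ is a coordinate of the limit of a Gauss--Seidel sequence, for some computable admissible function on $\Q$ and some computable initial vector, if and only if $\xi$ is limit computable.
If $\xi$ in Theorem~\ref{thm:Main} is not computable, then no computable nontrivial initial vector admits a stopping rule for $\{\xi\one\}$.
\end{corollary}

The proof starts from a simple observation.
For $0<\delta<1$ and $\pi(t)=(1-\delta)t+\delta\zeta$, consider the convex function
\[
	\sum_{i=1}^m|x_i-\pi(x_{i+1})|.
\]
The variable $x_i$ occurs in two terms, whose slopes have absolute values $1$ and $1-\delta$.
Its optimal value is therefore exactly $\pi(x_{i+1})$.
So each update copies the next coordinate and moves it slightly towards the target $\zeta$.
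The distance from $\zeta\one$ then shrinks at the same rate as the distance from the diagonal.
We use smoothed functions of this form on nested shells around the diagonal, with one target for each shell.
A passage through a shell contracts the distance to its target by a fixed factor, however close the shell is to the diagonal.

\subsection{Construction of the functions}
\label{sec:Construction}

In this subsection and the next, $m\geq3$ and $\{\xi_n\}_{n\in\NN}$ is an arbitrary sequence in $[-1,1]$.

Appendix~\ref{sec:Appendix} provides an even convex function $\rho\in\C^\infty(\RN)$ such that $\rho(s)=|s|$ for $|s|\geq1$ and
\begin{equation}
\label{equ:rho}
	|s|\leq\rho(s)\leq\max\{|s|,1\},\qquad |\rho'|\leq1,\qquad \rho''\geq1-|\rho'| .
\end{equation}
We write $\rho_\varepsilon(s)=\varepsilon\rho(s/\varepsilon)$ and fix the parameters
\[
	c=\tfrac1{64},\qquad r_n=2^{-n},\qquad \delta_n=c\,r_n,\qquad
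	\varepsilon_n=\delta_nr_n,\qquad \sigma_n=\tfrac1{16}r_n^2 .
\]
Let $\pi_n(t)=(1-\delta_n)t+\delta_n\xi_n$.
For $\bx\in\U$, define
\[
	V(\bx)=\frac1{4m}\sum_{i=1}^m|x_i-x_{i+1}|,\qquad
	N_n(\bx)=\frac1{4m}\sum_{i=1}^m\rho_{\varepsilon_n}\big(x_i-\pi_n(x_{i+1})\big),
\]
and $L_n=2r_nN_n-r_n^2$.
The seminorm $V$ is comparable to the distance from $\Delta$, and $V<1$ on $\U$.
The functions $N_n$ and $L_n$ are smooth and convex.
Since $|\pi_n(t)-t|\leq3\delta_n$ for $|t|<2$, we have
\begin{equation}
\label{equ:NV}
	|N_n-V|\leq\tfrac14(3\delta_n+\varepsilon_n)\leq\delta_n\qquad\text{on }\U .
\end{equation}
We use the shells
\begin{align*}
	Z_n&=\{\bx\in\U: r_{n+1}\leq V(\bx)\leq r_n\}, && n\geq0,\\
	P_n&=\{\bx\in\U: \tfrac78r_n\leq V(\bx)\leq\tfrac54r_n\}, && n\geq1.
\end{align*}
The sets $Z_n$ cover $\U\setminus\Delta$.
Define $h=0$ on $\U\cap\Delta$ and, by the usual regularized maximum,
\begin{equation}
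\label{equ:h}
	h=\tfrac12\big(L_n+L_{n+1}+\rho_{\sigma_n}(L_n-L_{n+1})\big)\qquad\text{on }Z_n .
\end{equation}

\begin{lemma}
\label{lem:h}
The function $h$ is well defined, convex on $\U$, smooth on $\U\setminus\Delta$, and admissible on $\Q$.
Moreover:
\begin{enumerate}
\item $h=L_n$ in a neighborhood of $P_n$.
\item $\frac12V^2\leq h\leq2V^2$ on $\U$.
\item For every $d\geq1$, the partial derivatives of $h$ of order $d$ are $O(V^{3-2d})$ on $\U\setminus\Delta$.
\item There is a rational $\gamma_0>0$ such that $|\partial_ih|+\partial_i^2h\geq\gamma_0V^4$ on $\U\setminus\Delta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{equ:NV},
\[
	\big|L_n-L_{n+1}-r_n\big(V-\tfrac34r_n\big)\big|\leq\tfrac52c\,r_n^2<\tfrac1{16}r_n^2 .
\]
Hence $L_n-L_{n+1}>\sigma_n$ if $V\geq\frac78r_n$, and $L_n-L_{n+1}<-\sigma_n$ if $V\leq\frac58r_n=\frac54r_{n+1}$.
Near such points, the right-hand side of \eqref{equ:h} equals $L_n$ and $L_{n+1}$, respectively.
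So the definitions on $Z_{n-1}$ and $Z_n$ both give $L_n$ near $P_n$.
In particular, $h$ is well defined and smooth outside $\Delta$.

2) On $Z_n$ we have $r_n\leq2V$.
For $l\in\{n,n+1\}$, it follows from \eqref{equ:NV} that
\[
	\big|L_l-V^2+(V-r_l)^2\big|\leq2c\,r_n^2\leq\tfrac18V^2 .
\]
For one of these two indices, $|V-r_l|\leq r_n/4\leq V/2$.
By \eqref{equ:rho}, we also have $0\leq h-\max\{L_n,L_{n+1}\}\leq\sigma_n/2\leq V^2/8$.
These estimates prove 2), and they show that $h$ is continuous on $\U$.

We can now verify convexity.
The function $(a,b)\mapsto a+b+\rho_\sigma(a-b)$ is convex and nondecreasing in both arguments.
Together with 1), this shows that $h$ is convex near every point of $\U\setminus\Delta$.
So it is convex on every segment that misses $\Delta$.
Since $\Delta$ is a line and $m\geq3$, every segment in $\U$ is a limit of such segments.
By continuity, $h$ is convex on $\U$.

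3) On $Z_n$, the derivatives of order $d\geq1$ of $L_n$ and $L_{n+1}$ are $O(r_n\varepsilon_n^{1-d})=O(r_n^{3-2d})$.
Those of $w=(L_n-L_{n+1})/\sigma_n$ are therefore $O(r_n^{1-2d})$.
A derivative of order $d$ of $\rho(w)$ is a sum of terms, each of which is a product of the bounded factor $\rho^{(a)}(w)$, for some $a\geq1$, and of $a$ derivatives of $w$ of total order $d$.
Such a term is $O(r_n^{a-2d})$, hence $O(r_n^{1-2d})$.
Multiplication by $\sigma_n$ proves 3).

4) With $s=(x_i-\pi_l(x_{i+1}))/\varepsilon_l$ and $\tilde s=(x_{i-1}-\pi_l(x_i))/\varepsilon_l$, we have
\begin{equation}
\label{equ:dN}
	4m\,\partial_iN_l=\rho'(s)-(1-\delta_l)\rho'(\tilde s) .
\end{equation}
Thus $4m|\partial_iN_l|\geq|\rho'(s)|-1+\delta_l$, whereas $4m\,\partial_i^2N_l\geq\rho''(s)\geq1-|\rho'(s)|$.
Consequently,
\begin{equation}
\label{equ:NondegL}
	|\partial_iL_l|+\partial_i^2L_l\geq\beta:=\frac{c\,r_{n+1}^2}{2m},\qquad l\in\{n,n+1\}.
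\end{equation}
On $Z_n$, put $A=\partial_iL_n$, $B=\partial_iL_{n+1}$, and $\theta=\frac12(1+\rho'(w))\in[0,1]$.
Then
\begin{equation}
\label{equ:dh}
\begin{aligned}
	\partial_ih&=\theta A+(1-\theta)B,\\
	\partial_i^2h&=\theta\,\partial_iA+(1-\theta)\,\partial_iB+\frac{\rho''(w)}{2\sigma_n}(A-B)^2 ,
\end{aligned}
\end{equation}
and $\rho''(w)\geq2\min\{\theta,1-\theta\}$ by \eqref{equ:rho}.
Assume $\theta\geq\frac12$; the other case is symmetric.
If $\partial_iA\geq\beta/2$ or $|\partial_ih|\geq\beta/4$, then $|\partial_ih|+\partial_i^2h\geq\beta/4$.
Otherwise \eqref{equ:NondegL} gives $|A|>\beta/2$, so that $(1-\theta)|A-B|=|A-\partial_ih|>\beta/4$.
In this case $\partial_i^2h\geq(1-\theta)(A-B)^2\geq\beta^2/16$.
Since $r_{n+1}\geq V/2$, this proves 4).

Finally, 2) and 3) imply $h\in\C^1(\U)$.
By 4), $h$ is not constant on any nondegenerate segment parallel to an axis.
So $h$ is admissible.
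\end{proof}

Let $\varphi(s)=\exp(-8/s)$ for $s>0$ and $\varphi(s)=0$ for $s\leq0$.
This function is smooth on $\RN$, convex on $(-\infty,4]$, and strictly convex and strictly increasing on $[0,4]$.
For a suitable sequence $\{\xi_n\}$, the functions of Theorem~\ref{thm:Main} will be
\begin{equation}
\label{equ:F}
	F_\infty=\varphi\circ h\qquad\text{and}\qquad F_3=h^{3/2}.
\end{equation}
They have the same minimizers and the same assignment functions as $h$.

\subsection{Convergence of the iterative procedure}
\label{sec:Dynamics}

We first describe a single update.

\begin{lemma}
\label{lem:Update}
Let $\by\in\Q\setminus\Delta$ minimize $h$ on the $i$th coordinate segment of $\Q$ through $\by$.
\begin{enumerate}
\item If $\by\in Z_n$, then
\[
	\min_{l\in\{n,n+1\}}\big(\pi_l(y_{i+1})-\varepsilon_l\big)\leq y_i\leq
	\max_{l\in\{n,n+1\}}\big(\pi_l(y_{i+1})+\varepsilon_l\big).
\]
\item If $\by\in P_n$, then $|y_i-\pi_n(y_{i+1})|\leq\varepsilon_n$.
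\item We have $|y_i-y_{i+1}|\leq6c\,V(\by)$. Every $\bz$ on the $(i+1)$th coordinate segment through $\by$ satisfies $V(\bz)\geq(1-c)V(\by)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the upper bound in 1) fails.
Then \eqref{equ:dN} gives $4m\,\partial_iN_l(\by)\geq\delta_l$ for $l=n,n+1$, and so $\partial_ih(\by)>0$ by \eqref{equ:dh}.
Also $y_i>-1$, because $\pi_l$ maps $[-1,1]$ into itself.
Thus a small decrease of $y_i$ is feasible and lowers $h$, a contradiction.
The lower bound is symmetric.
The same argument proves 2), since $h=L_n$ near $P_n$.

For 3), let $\by\in Z_n$.
By 1), $|y_i-y_{i+1}|\leq2\delta_n+\varepsilon_n\leq3c\,r_n\leq6c\,V(\by)$.
Only two terms of $V$ depend on the coordinate $i+1$, and they satisfy
\[
	|y_i-z_{i+1}|+|z_{i+1}-y_{i+2}|\geq|y_i-y_{i+2}|\geq|y_{i+1}-y_{i+2}|-|y_i-y_{i+1}| .
\]
Therefore $V(\bz)\geq V(\by)-\frac1{2m}|y_i-y_{i+1}|\geq(1-c)V(\by)$.
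\end{proof}

Now fix a nontrivial initial vector, run the iteration for $h$ on $\Q$, and put $v_j=V(\by^j)$.
Then $v_1>0$.
Lemma~\ref{lem:Update}(3), Lemma~\ref{lem:Basic}(2), and Lemma~\ref{lem:h}(2), together with the monotonicity of $h(\by^j)$, give
\begin{equation}
\label{equ:v}
	v_{j+1}\geq(1-c)v_j>0\quad(j\geq1),\qquad v_j\to0,\qquad v_{j'}\leq2v_j\quad(j'\geq j).
\end{equation}
In particular, the iteration never reaches the diagonal.
We divide it into stages by
\[
	j_n=\min\{j\geq1:v_j<\tfrac78r_n\},\qquad J_n=\{j:j_{n-1}\leq j<j_n\}.
\]
The next lemma shows that the passage through $P_n$ is slow.

\begin{lemma}
\label{lem:Stage}
For all sufficiently large $n$, the following holds.
If $j\in J_n$, then $\by^j\in Z_{n-2}\cup Z_{n-1}\cup Z_n$.
Moreover, $J_n$ contains at least $1/(8\delta_n)$ consecutive indices $j$ with $\by^j\in P_n$.
\end{lemma}

\begin{proof}
For $j\in J_n$, we have $\frac78r_n\leq v_j\leq2v_{j_{n-1}}<r_{n-2}$ by \eqref{equ:v}.
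This is the first claim.

For large $n$ we have $j_{n-1}\geq2$, and hence $v_{j_{n-1}}\geq(1-c)\frac74r_n>\frac54r_n$.
Let $a$ be the last index in $J_n$ with $v_a>\frac54r_n$.
Then $\by^j\in P_n$ for $a<j<j_n$.
By \eqref{equ:v}, $v_{a+1}\geq\frac54(1-c)r_n$, so $a+1<j_n$, and also $v_{j_n-1}\leq\frac78r_n/(1-c)$.
Now \eqref{equ:NV} yields
\begin{equation}
\label{equ:TotalDrop}
	N_n(\by^{a+1})-N_n(\by^{j_n-1})
	\geq\Big(\frac{5(1-c)}4-\frac7{8(1-c)}-2c\Big)r_n\geq\frac{r_n}4 .
\end{equation}

We bound the decrease of $N_n$ in one update.
Let $a<j<j_n-1$ and $i\equiv j\pmod m$.
Update $j+1$ changes only the two residuals
\[
	e=y^j_i-\pi_n(y^j_{i+1})\qquad\text{and}\qquad d=y^j_{i+1}-\pi_n(y^j_{i+2}).
\]
Their new values $e'$ and $d'$ satisfy $e'+(1-\delta_n)d'=e+(1-\delta_n)d$, because this combination does not depend on the coordinate $i+1$.
Lemma~\ref{lem:Update}(2) gives $|e|\leq\varepsilon_n$.
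By \eqref{equ:rho},
\begin{align*}
	\rho_{\varepsilon_n}(e)+\rho_{\varepsilon_n}(d)&\leq|d|+2\varepsilon_n,\\
	\rho_{\varepsilon_n}(e')+\rho_{\varepsilon_n}(d')&\geq|e'|+|d'|\geq(1-\delta_n)|d|-\varepsilon_n .
\end{align*}
Since $|d|\leq4mN_n(\by^j)\leq4m(\frac54+c)r_n$, we obtain
\[
	N_n(\by^j)-N_n(\by^{j+1})\leq\frac{\delta_n|d|+3\varepsilon_n}{4m}\leq2\delta_nr_n .
\]
So the decrease \eqref{equ:TotalDrop} takes at least $1/(8\delta_n)$ updates.
\end{proof}

It follows that the iterates track the targets $\xi_n$.
Put $\kappa=\exp(-1/(8m))$.

\begin{proposition}
\label{prop:Tracking}
For every nontrivial initial vector there is an $n_0\geq2$ such that $J_n\neq\emptyset$ for $n\geq n_0$ and the following holds.
If $n_0\leq n\leq n'$, $\zeta\in[-1,1]$, and
\[
	|\xi_l-\zeta|+r_l\leq\eta\qquad\text{for } n-2\leq l\leq n'+1,
\]
then $|u_j-\zeta|\leq\eta+2\kappa^{n'-n}$ for all $j\in J_{n'}$.
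In particular, $\xi_n\to\xi$ implies $\by^j\to\xi\one$.
\end{proposition}

\begin{proof}
Choose $n_0$ so that Lemma~\ref{lem:Stage} applies from $n_0$ on and $\delta_{n_0}\leq1/(8m(m-1))$.
Put
\[
	w_j=\max\{|u_j-\zeta|-\eta,\,0\},\qquad W_j=\max\{w_{j-m+2},\dots,w_j\}\leq2 .
\]
Since $\varepsilon_l=\delta_lr_l$, we have for $n-2\leq l\leq n'+1$ and all $u$ that
\[
	|\pi_l(u)\pm\varepsilon_l-\zeta|\leq(1-\delta_l)|u-\zeta|+\delta_l\eta
	=\eta+(1-\delta_l)\big(|u-\zeta|-\eta\big).
\]
Let $j\in J_n\cup\dots\cup J_{n'}$.
By \eqref{equ:Scalar}, Lemma~\ref{lem:Update}(1), and the first part of Lemma~\ref{lem:Stage}, we get $w_j\leq w_{j-m+1}$.
Hence $W_j\leq W_{j-1}$.
If in addition $\by^j\in P_l$ with $n\leq l\leq n'$, then Lemma~\ref{lem:Update}(2) gives $w_j\leq(1-\delta_l)w_{j-m+1}$.
So $m-1$ consecutive updates of this kind multiply $W$ by at most $1-\delta_l$.
By the second part of Lemma~\ref{lem:Stage}, the stage $J_l$ multiplies $W$ by at most
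\[
	(1-\delta_l)^{\lfloor1/(8(m-1)\delta_l)\rfloor}\leq\exp\Big(\delta_l-\frac1{8(m-1)}\Big)\leq\kappa .
\]
Applying this for $l=n,\dots,n'-1$ gives $w_j\leq2\kappa^{n'-n}$ on $J_{n'}$.

If $\xi_n\to\xi$ and $\eta>0$, the hypothesis holds with $\zeta=\xi$ for some fixed $n$ and all $n'\geq n$.
Thus $\limsup_j|u_j-\xi|\leq\eta$.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
We first choose the targets.
Let $\{q_s\}_{s\in\NN}\subset[-1,1]$ be a computable rational sequence with limit $\xi$.
Let $\nu_0,\nu_1,\dots$ be a computable enumeration without repetitions of the halting set $H\subset\NN$.
Put $q_s'=q_s-2^{-\nu_s}$ if $q_s\geq0$, and $q_s'=q_s+2^{-\nu_s}$ otherwise.
Then $q_s'\in[-1,1]$, and $q_s'\to\xi$ because $\nu_s\to\infty$.

Let $\{\xi_n\}$ consist of consecutive finite constant blocks with the values
\[
	0,\ q_0,\ q_0',\ q_1,\ q_1',\ \dots,
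\]
where the blocks for $q_s$ and $q_s'$ have length at least $9m(\nu_s+4)$.
We let a machine generate this sequence and repeat the current value once for every step that it spends on computing the next value and the next minimal length.
Then $\xi_n$ is computable in time polynomial in $n$, and $\xi_n\to\xi$.
Define $h$ by \eqref{equ:h}, and $F_\infty$ and $F_3$ by \eqref{equ:F}.

1) We have $0\leq h<2$, with $h=0$ exactly on $\U\cap\Delta$.
Both $\varphi$ and $s\mapsto s^{3/2}$ are strictly increasing and strictly convex on $[0,2]$.
This gives joint convexity and the set of minimizers.
Strict convexity in each variable follows because the convex function $h$ is not constant on any nondegenerate segment parallel to an axis.

2) By Lemma~\ref{lem:h}(2) and (3), each derivative of $F_\infty$ on $\U\setminus\Delta$ is bounded by $CV^{-a}\exp(-4/V^2)$ for suitable $C$ and $a$.
So it tends to zero faster than every power of $\dist(\bx,\Delta)$.
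By induction on the order, $F_\infty\in\C^\infty(\U)$, and all its derivatives vanish on $\Delta$.

The same bounds give $F_3=O(V^3)$, $\nabla F_3=O(V^2)$, and
\[
	\nabla^2F_3=\tfrac32h^{1/2}\,\nabla^2h+\tfrac34h^{-1/2}\,\nabla h\otimes\nabla h=O(1)
	\qquad\text{on }\U\setminus\Delta .
\]
Hence $F_3\in\C^1(\U)$.
Its gradient is Lipschitz, with one constant, on all segments that miss $\Delta$, and by continuity on all of $\U$.
For $\bx\in\Q$, we have $\dist(\bx,\M)\leq\|\bx-x_1\one\|\leq4m^{3/2}V(\bx)$ and $F_3\geq2^{-3/2}V^3$.
This proves the cubic bound.

3) Let the required accuracy be $2^{-p}$.
Since $h$ is Lipschitz, it suffices to evaluate $h$ at dyadic points with $O(p)$ digits.
If $V\leq2^{-p-2}$ at such a point, we return $0$.
Otherwise we determine its shell $Z_n$, where $n=O(p)$, and evaluate \eqref{equ:h}.
This formula is a fixed composition of arithmetic operations and of $\rho$, with Lipschitz constants $2^{O(p)}$.
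By Lemma~\ref{lem:rho}, it can be evaluated in polynomial time.
So $h$, $F_\infty$, and $F_3$ are computable in polynomial time.
In the same way, by \eqref{equ:dh} and Lemma~\ref{lem:h}(3), we can evaluate $\partial_ih$ to $O(p)$ digits in polynomial time wherever $V\geq2^{-p-1}$.

To compute $G_i$, let $V_0$ be the minimum of $V$ on the given coordinate segment.
It is attained at $x_i=x_{i+1}$.
An approximation of $V_0$ confirms one of the inequalities $V_0\leq2^{-p}$ and $V_0\geq2^{-p-1}$.

In the first case, the minimizer $\by$ satisfies $V(\by)\leq2V_0$ by Lemma~\ref{lem:h}(2).
Lemma~\ref{lem:Update}(3) gives $|y_i-x_{i+1}|\leq12c\,V_0\leq2^{-p-1}$, and this also holds if $V_0=0$.
So we return an approximation of $x_{i+1}$.

In the second case, let $\omega(t)$ be the value of $\partial_ih$ at the point of the segment with $x_i=t$.
The function $\omega$ is nondecreasing, and $|\omega|+\omega'\geq\mu:=\gamma_02^{-4p-4}$ by Lemma~\ref{lem:h}(4).
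We use bisection on $[-1,1]$.
An evaluation with error at most $\mu2^{-p-2}$ at the current midpoint $t$ either determines the sign of $\omega(t)$ or shows that $|\omega(t)|\leq\mu2^{-p-1}$.
A sign allows us to discard half of the interval.
In the other event, $\omega$ does not change sign between $t$ and the minimizer $y_i$, and it satisfies $|\omega|\leq|\omega(t)|\leq\mu/2$ there.
Thus $\omega'\geq\mu/2$ on this interval, and $|t-y_i|\leq2|\omega(t)|/\mu\leq2^{-p}$.
So $O(p)$ evaluations suffice.

4) The first coordinate segment meets $\Delta$ exactly if $x^{(0)}_2=\dots=x^{(0)}_m$.
The remaining claims follow from \eqref{equ:v} and Proposition~\ref{prop:Tracking}.

5) Fix a nontrivial initial vector and a modulus of convergence $K$.
Consider the block of $\{\xi_n\}$ that belongs to $\zeta=q_s$ or to $\zeta=q_s'$.
Let $n'+1$ be its last index, and put $n=n'-8m(\nu_s+4)$.
By the choice of the block lengths, the indices $n-2,\dots,n'+1$ lie in this block, $n-2\geq\nu_s+3$, and $n\geq36ms$.
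For all $s$ beyond some $s_0$, we therefore have $n-n_0\geq ms$.
Proposition~\ref{prop:Tracking} with $\eta=2^{-\nu_s-3}$ gives
\[
	|u_j-\zeta|\leq2^{-\nu_s-3}+2\exp(-\nu_s-4)\leq2^{-\nu_s-2},\qquad j\in J_{n'} .
\]
Since the stages from $n_0$ on are nonempty, such indices $j$ exist and satisfy $j\geq n'-n_0\geq ms$.

As $|q_s-q_s'|=2^{-\nu_s}$, one of the two choices of $\zeta$ satisfies $|\zeta-\xi|\geq2^{-\nu_s-1}$.
So there is a $j\geq ms$ with $|u_j-\xi|\geq2^{-\nu_s-2}$.
The number $u_j$ is a coordinate of $\bx^{(k)}$ for $k=\lceil j/m\rceil\geq s$.
Hence $K(\nu_s+3)>s$ for all $s>s_0$.
It follows that a number $\nu$ belongs to $H$ if and only if $\nu=\nu_s$ for some $s\leq\max\{s_0,K(\nu+3)\}$.
This is decidable relative to $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Main}]
For computable data, the sequence $\{\bx^{(k)}\}$ is computable by Lemma~\ref{lem:Basic}(1).
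Rational approximations of $\bx^{(k)}$ with error $2^{-k}$ have the same limit, so the coordinates of this limit are limit computable.
The converse is Theorem~\ref{thm:Main}.
If $K$ were a stopping rule for $\{\xi\one\}$, then the uniformly computable numbers $x_1^{(K(p))}$ would approximate $\xi$ within $2^{-p}$, and $\xi$ would be computable.
\end{proof}

% =====================================================================
\section{Stopping near the set of global minimizers}
\label{sec:Set}

In Theorem~\ref{thm:Main}, the distance of an iterate from $\M$ is computable.
So one can stop near some minimizer, although that minimizer may be far from the limit.
We now cut off the diagonal at a non-computable point, which removes this possibility as well.

\begin{theorem}
\label{thm:Set}
Let $m\geq3$, and let $\xi\in(-1,1)$ be upper semicomputable.
There is a function $F_*\in\C^\infty(\U)$ with the following properties.
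\begin{enumerate}
\item $F_*$ is jointly convex and strictly convex in each variable. On $\Q$, the function $F_*$ and its assignment functions are computable.
\item $\M=\M_\Q(F_*)=\{t\one:-1\leq t\leq\xi\}$. In particular, rational points are dense in $\M$.
\item For every nontrivial initial vector in $\Q$, no iterate is a minimizer and $\bx^{(k)}\to\xi\one$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:Set}
If $\xi$ in Theorem~\ref{thm:Set} is not computable, then no computable nontrivial initial vector admits a stopping rule for $\M$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:Set} gives a negative answer to Question~\ref{q:Set}.
The trivial initial vectors are those with $x^{(0)}_2=\dots=x^{(0)}_m\leq\xi$, so they again form a null set.
The function $g$ in the following proof is a smooth, one-sided version of the auxiliary function in \cite[Appendix~A]{BPP}.
\end{remark}

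\begin{proof}[Proof of Theorem~\ref{thm:Set}]
Let $\{q_n\}\subset[\xi,1]$ be a computable nonincreasing rational sequence with limit $\xi$.
Construct $h$ with the targets $\xi_n=\min\{1,q_n+r_n\}$.
Then $\xi_n\to\xi$, and $\xi_n-r_n\geq\xi$ for all large $n$.
Define
\begin{equation}
\label{equ:g}
	g(t)=\sum_{n=0}^\infty2^{-n}\varphi(t-q_n),\qquad
	F_*(\bx)=\varphi(h(\bx))+\sum_{i=1}^mg(x_i).
\end{equation}
The series and all its termwise derivatives converge uniformly at a geometric rate.
So $g$ is computable, smooth, convex, and nonnegative on $(-2,2)$, and $g(t)=0$ exactly if $t\leq\xi$.
Properties~1 and~2 now follow from the proof of Theorem~\ref{thm:Main} and from Lemma~\ref{lem:Basic}(1).

For Property~3, let $\by^j$ and $u_j$ refer to the iteration for $F_*$.
Let $\bz^j$ be the minimizer of $h$ on the coordinate segment of update $j$, and let $\bar u_j$ be its free coordinate.
If $\bar u_j\leq\xi$, then $\bz^j$ minimizes all summands of $F_*$ on this segment, and so $\by^j=\bz^j$.
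If $\bar u_j>\xi$, then $\varphi\circ h$ has a negative derivative along the segment at $\xi$, whereas $g'(\xi)=0$.
In this case $u_j>\xi$.
Consequently,
\begin{equation}
\label{equ:Compare}
	\min\{u_j,\xi\}=\min\{\bar u_j,\xi\},\qquad\text{and}\qquad
	u_j\leq\xi\ \text{ implies }\ \by^j=\bz^j .
\end{equation}

Suppose that $\by^j\notin\M$ and $\by^{j+1}\in\M$ for some $j\geq1$.
Since $u_j$ is a coordinate of $\by^{j+1}$, we have $u_j\leq\xi$.
Hence $\by^j=\bz^j$.
Also $\by^j\notin\Delta$, since otherwise $\by^j=u_j\one\in\M$.
Lemma~\ref{lem:Update}(3) now gives $V(\by^{j+1})>0$, a contradiction.
So the iteration never reaches $\M$ from a nontrivial initial vector.

By Lemma~\ref{lem:Basic}(2), $h(\bz^j)\leq h(\by^j)\to0$.
For large $j$, there are thus two possibilities.
Either $\bz^j\in\Delta$, and then $\bar u_j=u_{j-m+1}$.
Or $\bz^j\in Z_n$ for a large $n$, and then we apply Lemma~\ref{lem:Update}(1) together with
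\[
	\pi_l(u)-\varepsilon_l=(1-\delta_l)u+\delta_l(\xi_l-r_l)\geq\min\{u,\xi\},\qquad l\in\{n,n+1\}.
\]
In both cases, \eqref{equ:Compare} gives $\min\{u_j,\xi\}\geq\min\{u_{j-m+1},\xi\}$.
Therefore the numbers $\mu_j=\min\{\xi,u_{j-m+2},\dots,u_j\}$ are eventually nondecreasing, and they have a limit $\mu\leq\xi$.
Every cluster point of $\{\by^j\}$ is of the form $t\one$ with $t\leq\xi$, and along a corresponding subsequence $\mu_j\to t$.
So $\by^j\to\mu\one$.

Assume $\mu<\xi$.
Then, for large $j$, all coordinates of $\by^j$ are less than $\xi$.
Hence $\by^j=\bz^j$ by \eqref{equ:Compare}, and $\by^j\notin\Delta$ because $\by^j\notin\M$.
From some sweep on, the sequence is therefore a Gauss--Seidel sequence for $h$ with a nontrivial initial vector.
By Proposition~\ref{prop:Tracking}, it converges to $\xi\one$.
This contradiction shows that $\mu=\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Set}]
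Let $K$ be a stopping rule for $\M$.
Every iterate has positive distance from $\M$, so $K(p)\to\infty$.
The numbers $x_1^{(K(p))}-2^{-p}$ form a computable sequence, are at most $\xi$, and converge to $\xi$.
So $\xi$ is lower semicomputable.
Since it is also upper semicomputable, it is computable.
\end{proof}

% =====================================================================
\section{Conditions for effective convergence}
\label{sec:Sharp}

This section shows that neither the exponent $3$ nor the dimension $3$ in Theorem~\ref{thm:Main} can be lowered.

\subsection{Error bounds of order less than three}

\begin{theorem}
\label{thm:Growth}
Let $f$ be admissible on $\R$, with a Lipschitz gradient on a neighborhood of $\R$.
Assume that there are $\gamma>0$ and $q\in(2,3)$ such that
\begin{equation}
\label{equ:Growth}
	f(\bx)-\min_\R f\geq\gamma\dist(\bx,\M)^q,\qquad\bx\in\R .
\end{equation}
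Then every Gauss--Seidel sequence converges to some $\widehat\bx\in\M$, and
\[
	\|\bx^{(k)}-\widehat\bx\|\leq C\,k^{-(3-q)/(q-2)},\qquad k\geq1,
\]
where $C$ does not depend on the initial vector.
In particular, one computable modulus of convergence works for all initial vectors.
\end{theorem}

\begin{remark}
Since $\R$ is bounded, a bound \eqref{equ:Growth} with $0<q\leq2$ implies one for every exponent in $(2,3)$.
The function $F_3$ satisfies all hypotheses with $q=3$.
The first half of the proof adapts the analysis of function values by Hong, Wang, Razaviyayn, and Luo \cite{HWRL}, and the recursion is solved in the standard way, as in \cite{AttouchBolte}.
Lemma~\ref{lem:Basic}(3) then transfers the rate to the iterates, without strong convexity in the single variables.
\end{remark}

\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $\nabla f$.
For $\bx,\by\in\R$, put $\bv=\nabla f(\bx)-\nabla f(\by)$.
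Fix $\tau\in(0,1/\Lambda]$ so small that $\bz=\bx-\tau\bv$ always lies in a convex neighborhood of $\R$ on which the hypotheses hold.
Then
\[
	f(\by)+\langle\nabla f(\by),\bz-\by\rangle\leq f(\bz)
	\leq f(\bx)-\tau\langle\nabla f(\bx),\bv\rangle+\tfrac\tau2\|\bv\|^2 ,
\]
and hence $f(\bx)-f(\by)\geq\langle\nabla f(\by),\bx-\by\rangle+\frac\tau2\|\bv\|^2$.
For $\bx=\by^{j-1}$ and $\by=\by^j$, the inner product is nonnegative by the optimality of update $j$.
Thus
\begin{equation}
\label{equ:Descent}
	\|\nabla f(\by^{j-1})-\nabla f(\by^j)\|^2\leq\tfrac2\tau\big(f(\by^{j-1})-f(\by^j)\big).
\end{equation}

Put $E_k=f(\bx^{(k)})-\min_\R f$.
Let $\bx=\bx^{(k+1)}$, and let $\bx^*$ be the point of $\M$ nearest to $\bx$.
The optimality of update $mk+i$ gives $\partial_if(\by^{mk+i})(x_i-x_i^*)\leq0$.
By convexity, \eqref{equ:Descent}, and \eqref{equ:Growth},
\[
	E_{k+1}\leq\sum_{i=1}^m\big(\partial_if(\bx)-\partial_if(\by^{mk+i})\big)(x_i-x_i^*)
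	\leq C\,(E_k-E_{k+1})^{1/2}E_{k+1}^{1/q}.
\]
With $\alpha=1-2/q$, this yields $E_{k+1}^{1+\alpha}\leq C(E_k-E_{k+1})$.

Let $E_{k+1}>0$.
If $E_{k+1}\geq E_k/2$, then
\[
	E_{k+1}^{-\alpha}-E_k^{-\alpha}\geq\alpha E_k^{-1-\alpha}(E_k-E_{k+1})\geq\alpha2^{-1-\alpha}/C .
\]
Otherwise this difference is at least $(2^\alpha-1)(\max_\R f-\min_\R f)^{-\alpha}$.
Summation gives $E_k\leq Ck^{-1/\alpha}$.
By \eqref{equ:Growth}, every point of the sweep from $\bx^{(k)}$ to $\bx^{(k+1)}$ lies within $(E_k/\gamma)^{1/q}$ of $\M$.
So Lemma~\ref{lem:Basic}(3) yields
\[
	\|\bx^{(k+1)}-\bx^{(k)}\|\leq Ck^{-1/(q-2)} .
\]
Since $q<3$, these bounds are summable, and the tail of their sum has the stated order.
\end{proof}

\subsection{Functions of two variables}

\begin{proposition}
\label{prop:Plane}
Let $f$ be computable and admissible on a computable rectangle $\R\subset\RN^2$.
\begin{enumerate}
\item Every Gauss--Seidel sequence converges. Either $\M$ is a single computable point, or the set of trivial initial vectors has interior points.
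\item For a computable initial vector, each coordinate of the limit is upper or lower semicomputable. If the limit is computable, then the convergence is effective.
\end{enumerate}
\end{proposition}

\begin{proof}
For rational $s\in(a_i,b_i)$, the inequality $\max_{\bx\in\M}x_i<s$ holds exactly if the minimum of $f$ on $\R\cap\{x_i\geq s\}$ exceeds $\min_\R f$.
The latter condition is semidecidable.
So $\max_\M x_i$ is upper semicomputable, and likewise $\min_\M x_i$ is lower semicomputable.

The convex set $\M$ contains no nondegenerate segment parallel to an axis.
So it is a point or a segment that is parallel to neither axis.
In the first case, the point is computable, and all sequences converge to it by Lemma~\ref{lem:Basic}(2).
In the second case, the endpoints have semicomputable coordinates, and the second coordinates of the points of $\M$ form a nondegenerate interval $I$.
Every initial vector with $x^{(0)}_2\in I$ is then trivial.

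A sequence that reaches $\M$ stays constant afterwards, and all claims are clear for it.
If $\M$ is a segment and the sequence never reaches it, then $x^{(k)}_2\notin I$ for all $k$.
So each cluster point is an endpoint of $\M$.
The steps tend to zero by Lemma~\ref{lem:Basic}, and hence the sequence converges to one endpoint.

It remains to find a modulus when the initial vector and the limit $\widehat\bx$ are computable and $\M$ is never reached.
If $\M$ is a point, put $\R'=\R$.
Otherwise assume, by symmetry, that $\widehat x_2=\max I$, and put $\R'=\R\cap\{x_2\geq\widehat x_2\}$.
In both cases, $\widehat\bx$ is the only minimizer in $\R'$, and $\bx^{(k)}\in\R'$ for all $k\geq k_0$, for some $k_0$.
For large $p$, the number
\[
	\omega_p=\min\big\{f(\bx):\bx\in\R',\ \|\bx-\widehat\bx\|_\infty\geq2^{-p-1}\big\}>\min_\R f
\]
is a minimum over at most four computable rectangles.
So it is computable uniformly in $p$.
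Search for a $k\geq k_0$ with $f(\bx^{(k)})<\omega_p$.
Since the function values do not increase, all later iterates lie within $2^{-p}$ of $\widehat\bx$.
\end{proof}

\begin{remark}
Every semicomputable $\xi\in(-1,1)$ does occur for $m=2$.
Let $\xi$ be upper semicomputable, take $g$ from \eqref{equ:g}, and minimize $(x_1-x_2)^2+g(x_1)$ on $[-1,1]^2$, starting at $(1,1)$.
A sweep maps $(t,t)$ with $t>\xi$ to $(t',t')$, where $2(t'-t)+g'(t')=0$ and hence $\xi<t'<t$.
By Lemma~\ref{lem:Basic}(2), the limit is $(\xi,\xi)$.
A reflection gives the lower semicomputable numbers.
This is a proximal point iteration for $g$, and it uses the one-dimensional mechanism known from \cite{Neumann}.
\end{remark}

% =====================================================================
\section{Extensions}
\label{sec:Extensions}

The Gauss--Seidel method commutes with invertible affine changes of the single coordinates.
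So the computability statements of Theorems~\ref{thm:Main} and~\ref{thm:Set} carry over to every nondegenerate computable rectangle.

They also carry over to block methods with $m\geq3$ blocks of arbitrary sizes.
Select one coordinate in each block, apply one of our functions to the selected coordinates, and add the squares of all other coordinates.
The first sweep sets these other coordinates to zero, and the selected coordinates follow the iteration analyzed above.

% =====================================================================
\section{Summary and discussion}
\label{sec:Summary}

The obstructions found in \cite{BPP} involve discontinuous assignment functions.
We have shown that effective convergence still fails when the objective is smooth and jointly convex, the solution set is known, and every update is unique and computable in polynomial time.
It fails from all initial vectors except those for which the first update solves the problem.

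For computable admissible functions and computable initial vectors, the numbers in $(-1,1)$ that occur as coordinates of limits are now determined.
They are the semicomputable numbers for $m=2$ and the limit computable numbers for $m\geq3$.
The reason for the difference is geometric.
In three dimensions, the iterates can circle a segment of minimizers and travel along it without touching it.
For objectives with Lipschitz gradient, an error bound of order less than three gives this motion a finite length with a computable tail bound, and a cubic error bound does not.

Our constructions use exact minimization in a fixed cyclic order, and the objectives are strictly but not strongly convex in each variable.
We make no claim about random orders or proximal variants of the method.

% =====================================================================
\appendix
\section{An auxiliary function}
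\label{sec:Appendix}

We construct the smoothing of the absolute value used in Section~\ref{sec:Construction}.
Put $\vartheta(s)=s/(1-s^2)$ and
\[
	\chi(s)=\begin{cases}\tanh\vartheta(s),&|s|<1,\\ \operatorname{sgn}s,&|s|\geq1,\end{cases}
	\qquad\quad
	\rho(s)=1+\int_1^s\chi(t)\,\mathrm{d}t .
\]

\begin{lemma}
\label{lem:rho}
The function $\rho$ is even, convex, and smooth.
It equals $|s|$ for $|s|\geq1$ and satisfies \eqref{equ:rho}.
Both $\rho$ and $\rho'$ are computable in polynomial time on $[-1,1]$.
\end{lemma}

\begin{proof}
The function $1-\chi=2/(1+\exp(2\vartheta))$ and all its derivatives tend to zero as $s\uparrow1$.
Since $\chi$ is odd, it is smooth on $\RN$, and $\rho$ is even.
Clearly $\rho(s)=|s|$ for $|s|\geq1$.
For $0\leq s\leq1$, the bounds $0\leq\chi\leq1$ give $s\leq\rho(s)\leq1$.
On $(-1,1)$, we have $\vartheta'(s)=(1+s^2)/(1-s^2)^2\geq1$, and therefore
\[
	\rho''=(1-\chi^2)\vartheta'\geq1-|\chi| .
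\]
This proves convexity and \eqref{equ:rho}.

For the last claim, it suffices to consider $[0,1]$.
Let $p\geq2$.
On $[1-1/p,1)$, we have $\vartheta\geq(p-1)/2$, and so $0\leq1-\chi\leq2\exp(1-p)$.
On a complex disc of radius $1/(16p^2)$ with center in $[0,1-1/p]$, we have $|\vartheta'|\leq8p^2$.
Hence $|\operatorname{Im}\vartheta|\leq\frac12<\frac\pi4$ on this disc, so that $\tanh\vartheta$ is holomorphic and bounded by $1$ there.
By Cauchy's estimates, its Taylor polynomial of degree $p$ has error at most $2^{-p}$ on the disc of half the radius.
We can cover $[0,1-1/p]$ by $O(p^2)$ of these smaller discs, with rational centers.
Power series arithmetic computes the Taylor coefficients to the required accuracy in polynomial time.
Evaluating and integrating the resulting polynomials gives $\rho'$ and $\rho$ with error $O(2^{-p})$.
\end{proof}

% =====================================================================
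\end{document}
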